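# Team Games of Normal Form with Correlated Noiseless Information Structures: Optimal Strategies and Their Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve linear-quadratic team games with state and control dependent noise, for any number of decision makers who observe arbitrary, possibly delayed, linear combinations of the driving Brownian motions. The optimal strategies are obtained from a hierarchy of matrix Riccati equations, which is always uniquely solvable. For undelayed observations, these strategies are finite dimensional in every game if and only if the projections onto the observed noise subspaces commute. For two decision makers we also determine, up to constant factors, the worst-case dimension of an $\varepsilon$-optimal linear filter. When the canonical correlations of the observations are algebraic, this dimension is of order $(\log(1/\varepsilon))^{r/(r+1)}$, where $r$ is their multiplicative rank.

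## I. Introduction

In [1], Charalambous and Ahmed applied their maximum principle for teams [2] to distributed stochastic systems with noiseless information structures. Their main explicit result [1, Theorem 3] concerns a linear system with additive noise and two decision makers (DMs), each observing one of two independent Brownian motions.

Two conclusions can be drawn from that theorem. First, the optimal strategies are determined by Riccati equations, together with a forward-backward system for the mean actions. Second, each DM needs only a finite dimensional filter. The same paper introduces games of *Normal Form*, in which the diffusion depends on the state and the decisions. For these games the decentralized strategies are left in terms of conditional expectations of adjoint processes.

Explicit team solutions under additive Gaussian noise go back to [3], [4]. They are available for partially ordered and delayed information [5], [6], and correlated additive noises are treated in [7], [8]. Under multiplicative noise, there are solutions for one delayed controller [9], for local and remote controllers [10], and for finite populations with independent private noises [11]. Related results cover Stackelberg games with overlapping sets of independent noises [12] and approximately optimal distributed controls [13]. Correlated observations force each DM to estimate the estimates of the others, a regress studied for Gaussian models in [14], [15].

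To our knowledge, the Normal Form with correlated observations has remained unsolved, and it has not been known whether finite dimensionality survives. We obtain the following results.

1. For any number of DMs and any correlations and delays, the unique optimal strategy is given by a hierarchy of Riccati equations. No fixed point problem remains (Theorem 1).
2. Without delays, the hierarchy reduces to a finite system if the observation projections commute (Theorem 2). This case contains [1, Theorem 3].
3. For every other undelayed structure there is a scalar game whose optimal strategy is not generated by any finite dimensional locally Lipschitz stochastic differential equation (Theorem 3).
4. Filters of dimension polylogarithmic in $1/\varepsilon$ are nevertheless $\varepsilon$-optimal (Theorem 4). For two DMs we find the exact order of this dimension, for all correlations (Theorem 5).

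The paper is arranged as follows. Section II formulates the games and solves them. Section III studies the dimension of optimal and nearly optimal strategies. Section IV lists open questions.

## II. Team Games of Normal Form and Optimality Conditions

This section describes the system and the information structures, and then derives the optimal strategies. We write $\mathbb Z_N=\{1,\dots,N\}$ and use $*$ for transposition. The letter $c$ denotes positive constants, depending only on the game and the information structure, which may change from line to line.

### A. Distributed Stochastic Differential Decision Systems

Let $W$ be a standard $\mathbb R^m$-valued Brownian motion. The decision is $u=(u^1,\dots,u^N)\in\mathbb R^d$, with $u^i\in\mathbb R^{d_i}$.

**Dynamics.** The state $x(t)\in\mathbb R^n$ satisfies
$$dx=(Ax+Bu+b)\,dt+\sum_{k=1}^m(C_kx+D_ku+G_k)\,dW_k .\tag{1}$$

**Pay-off Functional.** With $\ell(x,u)=\langle Hx,x\rangle+2\langle u,Ex\rangle+\langle Ru,u\rangle$, let
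$$J(u)=\mathbb E\Big\{\int_0^T\big[\tfrac12\ell(x,u)+\langle F,x\rangle+\langle\mu,u\rangle\big]dt+\tfrac12\langle Mx(T),x(T)\rangle+\langle F_T,x(T)\rangle\Big\}.\tag{2}$$

**Assumptions 1.** The following hold throughout.

- **(A1)** All coefficients are deterministic bounded Borel functions of $t$. The initial state is square integrable and independent of $W$, with mean $\bar x_0$.
- **(A2)** $H,R,M$ are symmetric, $\ell\ge0$, $M\ge0$, and $R\ge\delta I$ for some $\delta>0$.

### B. Information Structures and Team Optimality

**(GIS): General Information Structures.** Let $\Pi^i(t,s)$, $0\le s\le t\le T$, be a Borel family of orthogonal projections on $\mathbb R^m$. At time $t$, DM $i$ knows the completed $\sigma$-algebra
$$\mathcal G^i_{0,t}=\sigma\Big\{\int_0^{t'}\Pi^i(t,s)\,dW(s):\ t'\le t\Big\}.$$
This covers delayed observation and delayed sharing of the noises.

**(IIS): Instantaneous Information Structures.** Here $\Pi^i(t,s)=\Pi^i$ is constant, with range $V^i$ of dimension $m_i$. DM $i$ observes the standard Brownian motion $Y^i$ formed by the coordinates of $\Pi^iW$ in an orthonormal basis of $V^i$. The processes $Y^1,\dots,Y^N$ may be arbitrarily correlated.

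A strategy is *admissible* if it is adapted to $W$, satisfies $\mathbb E\int_0^T|u_t|^2dt<\infty$, and $u^i_t$ is $\mathcal G^i_{0,t}$-measurable for every $i$ and almost every $t$.

**Problem 1** (Team optimality). Minimize $J$ over all admissible strategies.

**Remark 1** (Homogeneous form). We may assume that $x(0)=\bar x_0$ and that $b,G_k,F,\mu,F_T$ vanish.

Indeed, the response to $x(0)-\bar x_0$ does not depend on $u$ and has zero conditional mean given $W$, so it adds a constant to $J$. Next, solve the linear equation
$$\dot\eta+A^*\eta+F=E^*v,\qquad v=R^{-1}(\mu+B^*\eta),\qquad \eta(T)=F_T .$$
Differentiating $\langle\eta,\mathbb Ex\rangle$ shows that, up to a constant,
$$2J=\mathbb E\Big\{\int_0^T\ell(x,u+v)\,dt+\langle Mx(T),x(T)\rangle\Big\}.$$
Take $u+v$ as the new decision, which changes only $b$ and $G_k$. Finally, append the constant coordinate $1$ to the state. The general formulas below refer to this homogeneous form.

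### C. Team Optimality Conditions

We work with Wiener chaos expansions [16], as is done for filtering in [17]. Let $\Delta_p(t)=\{0<s_1<\dots<s_p<t\}$ and $s_0=0$. A square integrable adapted process has the expansion
$$x(t)=\sum_{p\ge0}I_p\big(x_p(t;\cdot)\big),\qquad \mathbb E|x(t)|^2=\sum_{p\ge0}\int_{\Delta_p(t)}|x_p(t;s)|^2ds .$$
The kernel $x_p(t;s)$ lies in $\mathbb R^n\otimes(\mathbb R^m)^{\otimes p}$, and $I_p$ is its iterated Itô integral against $dW(s_1)\otimes\dots\otimes dW(s_p)$. Conversely, every square summable family of kernels defines such a process.

Let $\mathcal V$ be a Euclidean space. On $\mathbb R^n\otimes\mathcal V$ and $\mathbb R^d\otimes\mathcal V$, the matrices of the game act on the first factor, and maps defined on $\mathcal V$ act on the second. In particular, $\ell$ extends to a nonnegative form. With $e_k$ the standard basis of $\mathbb R^m$, put
$$\mathbf C\xi=\sum_k(C_k\xi)\otimes e_k,\qquad \mathbf Dv=\sum_k(D_kv)\otimes e_k .$$
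These maps take values in $\mathbb R^n\otimes\mathcal V\otimes\mathbb R^m$, and their norms do not depend on $\mathcal V$. Define the projections
$$\boldsymbol\Pi_p(t;s)=\operatorname{diag}_{i\in\mathbb Z_N}\big\{I_{d_i}\otimes\Pi^i(t,s_1)\otimes\dots\otimes\Pi^i(t,s_p)\big\},\qquad\boldsymbol\Pi_0=I .$$

**Lemma 1.** *A square integrable adapted process $u$ is admissible if and only if $\boldsymbol\Pi_pu_p=u_p$ almost everywhere, for all $p$. The kernels of its state are determined by $x_0(0)=\bar x_0$ and*
$$\partial_tx_p=Ax_p+Bu_p\quad(t>s_p),\qquad x_{p+1}(t;s,t)=\mathbf Cx_p(t;s)+\mathbf Du_p(t;s).\tag{3}$$

*Proof.* For deterministic $f\in L^2([0,t],\mathbb R^m)$, let $\mathcal E(f)=\exp(\int_0^t\langle f,dW\rangle-\frac12\int_0^t|f|^2ds)$. Its kernels are $f(s_1)\otimes\dots\otimes f(s_p)$.

Put $g=\Pi^i(t,\cdot)f$. Then $\mathcal E(f)=\mathcal E(g)\mathcal E(f-g)$, where the first factor is $\mathcal G^i_{0,t}$-measurable and the second is independent of $\mathcal G^i_{0,t}$. Hence
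$$\mathbb E\{\mathcal E(f)\mid\mathcal G^i_{0,t}\}=\mathcal E(\Pi^i(t,\cdot)f).\tag{4}$$
These exponentials span a dense subspace. Conditioning on $\mathcal G^i_{0,t}$ therefore acts on all kernels by $\Pi^i(t,s_1)\otimes\dots\otimes\Pi^i(t,s_p)$, which proves the first claim.

For an adapted process $g$, the kernel of order $p$ of $\int_0^tg\,dt'$ is $\int_{s_p}^tg_p(t';s)dt'$. The kernel of order $p+1$ of $\int_0^tg\,dW_k$ at $(s,t')$ is $g_p(t';s)\otimes e_k$. Substitution in (1) gives (3). ∎

Let $\boldsymbol\Pi$ be an orthogonal projection on $\mathbb R^d\otimes\mathcal V$. Let $P$ and $P^+$ be positive semidefinite operators on $\mathbb R^n\otimes\mathcal V$ and $\mathbb R^n\otimes\mathcal V\otimes\mathbb R^m$. Define
$$\begin{aligned}
\Upsilon&=\boldsymbol\Pi(R+\mathbf D^*P^+\mathbf D)\boldsymbol\Pi+I-\boldsymbol\Pi,\\
S&=\boldsymbol\Pi(B^*P+E+\mathbf D^*P^+\mathbf C),\qquad K=-\Upsilon^{-1}S,\\
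\mathcal R(\boldsymbol\Pi,P,P^+)&=A^*P+PA+H+\mathbf C^*P^+\mathbf C-S^*\Upsilon^{-1}S .
\end{aligned}\tag{5}$$
Then $\Upsilon\ge\min(\delta,1)I$ and $K=\boldsymbol\Pi K$. Write $|y|_Q^2=\langle Qy,y\rangle$. For $v=\boldsymbol\Pi v$, completing the square gives
$$\ell(\xi,v)+2\langle P\xi,A\xi+Bv\rangle+|\mathbf C\xi+\mathbf Dv|^2_{P^+}=\langle\mathcal R\xi,\xi\rangle+|v-K\xi|^2_\Upsilon .\tag{6}$$

The *Riccati hierarchy* is the system, for $p\ge0$ and $0\le s_1\le\dots\le s_p\le t\le T$,
$$-\partial_tP_p(t;s)=\mathcal R\big(\boldsymbol\Pi_p(t;s),\,P_p(t;s),\,P_{p+1}(t;s,t)\big),\qquad P_p(T;s)=M .\tag{7}$$
We denote the corresponding matrices in (5) by $\Upsilon_p$ and $K_p$. Let $\Sigma\ge0$ solve the Lyapunov equation
$$-\dot\Sigma=A^*\Sigma+\Sigma A+H+\sum_kC_k^*\Sigma C_k,\qquad\Sigma(T)=M .$$

**Lemma 2.** *System (7) has exactly one positive semidefinite Borel solution that is bounded uniformly in $(p,t,s)$. It satisfies $P_p\le\Sigma$. It is the increasing limit of the iterates defined by $P^{(0)}=0$ and*
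$$-\partial_tP^{(j+1)}_p=\mathcal R\big(\boldsymbol\Pi_p,P_p^{(j+1)},P^{(j)}_{p+1}(t;s,t)\big),\qquad P_p^{(j+1)}(T;s)=M.\tag{8}$$

*Proof.* Suppose $0\le P^{(j)}\le\Sigma$, and fix $(p,s)$. Then (8) is the ordinary Riccati equation of the deterministic problem
$$\dot\xi=A\xi+Bv,\qquad v=\boldsymbol\Pi_pv,$$
with terminal weight $M$ and nonnegative running cost $\ell(\xi,v)+|\mathbf C\xi+\mathbf Dv|^2_{P^{(j)}_{p+1}}$. It thus has a positive semidefinite solution on $[s_p,T]$. This solution is Borel in $s$ and represents the optimal cost.

The optimal cost increases with $P^{(j)}_{p+1}$, and the choice $v=0$ shows that it is at most $\Sigma$. So the iterates increase and are bounded by $\Sigma$. Dominated convergence in the integrated form of (8) shows that their limit solves (7).

On bounded sets of positive semidefinite pairs, $\mathcal R$ is Lipschitz with a constant independent of $\mathcal V$ and $\boldsymbol\Pi$. By induction on $j$, two bounded solutions differ at time $t$ by at most $c^{j+1}(T-t)^j/j!$. Hence they coincide. ∎

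We can now solve Problem 1.

**Theorem 1** (Optimal decentralized strategies for the Normal Form). *Under (GIS), Problem 1 has a unique solution, namely $u^o_t=\sum_pI_p(K_px^o_p)$, where*
$$\partial_tx^o_p=(A+BK_p)x^o_p,\qquad x^o_{p+1}(t;s,t)=(\mathbf C+\mathbf DK_p)x_p^o(t;s),\qquad x^o_0(0)=\bar x_0.\tag{9}$$
*The optimal pay-off is $\frac12\langle P_0(0)\bar x_0,\bar x_0\rangle$. Moreover, for all $t$, $p$ and admissible $u$,*
$$\mathbb E|I_p(K_px_p^o)|^2\le\frac{c^{p+1}}{p!},\qquad J(u)-J(u^o)\le c\,\mathbb E\int_0^T|u_t-u^o_t|^2dt.\tag{10}$$

*Proof.* Let $u$ be admissible, and put
$$b_p=\int_{\Delta_p(T)}|x_p(s_p;s)|^2_{P_p(s_p;s)}\,ds .$$
By (3) and Lemma 2, $\sum_{p\ge1}b_p\le c\,\mathbb E\int_0^T(|x|^2+|u|^2)dt<\infty$.

Differentiate $\langle P_px_p,x_p\rangle$ in $t$ and use (3), (6) and (7). Integrating over $t\in[s_p,T]$ and $s\in\Delta_p(T)$ gives
$$\int_{\Delta_p(T)}\Big\{|x_p(T;s)|_M^2+\int_{s_p}^T\ell(x_p,u_p)dt\Big\}ds=b_p-b_{p+1}+\int_{\Delta_p(T)}\int_{s_p}^T|u_p-K_px_p|^2_{\Upsilon_p}dt\,ds .$$
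Summing over $p$, we obtain
$$2J(u)=\langle P_0(0)\bar x_0,\bar x_0\rangle+\sum_p\int_{\Delta_p(T)}\int_{s_p}^T|u_p-K_px_p|^2_{\Upsilon_p}dt\,ds.\tag{11}$$

The gains $K_p$ are uniformly bounded, so (9) gives $|x_p^o|\le c^{p+1}$. Since $\Delta_p(T)$ has volume $T^p/p!$, the first bound in (10) follows. By Lemma 1 and $K_p=\boldsymbol\Pi_pK_p$, the process $u^o$ is admissible and its state has kernels $x_p^o$. By (11) it is optimal.

Any optimal strategy satisfies $u_p=K_px_p$, hence (9), and so equals $u^o$. Finally, $J$ is a continuous quadratic functional on the linear space of admissible strategies, and its derivative vanishes at $u^o$. This gives the second bound in (10). ∎

## III. Optimal Team Strategies for Classes of Information Structures

We now ask how many variables a DM must store. From here on we assume (IIS). By (8), the matrices $P_p$ and $K_p$ then do not depend on $s$.

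**Definition 1** (Realizations).

**(LLF): Local Linear Filter.** A local linear filter of dimension $q$ for DM $i$ is a system
$$dz=\mathsf A(t)z\,dt+\sum_l\mathsf C_l(t)z\,dY^i_l,\qquad u^i_t=\mathsf K(t)z(t),\qquad z(t)\in\mathbb R^q,$$
with deterministic initial value and bounded deterministic Borel coefficients. Affine filters, such as those of [1], are included by adding a constant coordinate.

**(FDR): Finite Dimensional Realization.** The strategy $u^i$ has a finite dimensional realization if $u^i_t=h(t,z(t))$ a.s. for almost every $t$, where $z$ is a continuous adapted solution on $[0,T]$ of
$$dz=f(t,z)dt+g(t,z)dW,\qquad z(0)=z_0\in\mathbb R^q .$$
Here $f,g,h$ are Borel, and are locally bounded and locally Lipschitz in $z$, uniformly in $t$. Such a realization may be nonlinear and may use all of $W$.

For a given game, $q(\varepsilon)$ denotes the least $q$ such that local linear filters of dimension at most $q$, one for each DM, achieve $J(u)\le J(u^o)+\varepsilon$.

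### A. Commuting Information Structures

Suppose that the $\Pi^i$ commute. After a rotation of $W$ they are all diagonal. Let $O_k=\{i:\Pi^ie_k=e_k\}$ be the set of DMs who observe $W_k$. Let $\mathcal L$ consist of $\mathbb Z_N$ and all intersections of the sets $O_k$. For $O\in\mathcal L$, let $\boldsymbol\Pi_O$ be the projection of $\mathbb R^d$ that keeps the components $u^i$ with $i\in O$.

Taking $\mathcal V=\mathbb R$ in (5), consider the $n\times n$ equations
$$-\dot P_O=\mathcal R\Big(\boldsymbol\Pi_O,\;P_O,\;\sum_kP_{O\cap O_k}\otimes e_ke_k^*\Big),\qquad P_O(T)=M,\qquad O\in\mathcal L,\tag{12}$$
with gains $K_O$. A superscript $i$ on a gain selects the block row of DM $i$. The idea of sorting the noise by its set of observers comes from the additive theory [6].

**Theorem 2** (Commuting structures). *System (12) has a unique positive semidefinite solution, and $u^{i,o}=\sum_{O\ni i}K^i_Ox_O$, where*
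$$dx_O=(A+BK_O)x_O\,dt+\sum_k\ \sum_{O'\in\mathcal L:\,O'\cap O_k=O}(C_k+D_kK_{O'})x_{O'}\,dW_k.\tag{13}$$
*The initial values are $x_{\mathbb Z_N}(0)=\bar x_0$ and $x_O(0)=0$ otherwise. The equations with $O\ni i$ form a local linear filter for DM $i$, of dimension at most $n2^{N-1}$.*

*Proof.* For a word $\mathbf k=(k_1,\dots,k_p)$, put $e_{\mathbf k}=e_{k_1}\otimes\dots\otimes e_{k_p}$ and $O_{\mathbf k}=\bigcap_jO_{k_j}$. For the empty word, put $O_{\mathbf k}=\mathbb Z_N$. Then $\boldsymbol\Pi_p=\sum_{\mathbf k}\boldsymbol\Pi_{O_{\mathbf k}}\otimes e_{\mathbf k}e_{\mathbf k}^*$.

By induction, every iterate (8) is block diagonal, with a block depending only on $O_{\mathbf k}$. Thus $P_p=\sum_{\mathbf k}P_{O_{\mathbf k}}\otimes e_{\mathbf k}e_{\mathbf k}^*$, and (7) becomes (12). Uniqueness follows from Lemma 2.

Let $x_O$ be the part of the expansion of $x^o$ carried by the words with $O_{\mathbf k}=O$. Then (9) gives (13) and the formula for $u^{i,o}$. Finally, if $i\in O=O'\cap O_k$, then $i\in O'$ and DM $i$ observes $W_k$. ∎

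**Remark 2** (Independent additive noises). Consider the setting of [1, Theorem 3]. In the original coordinates,
$$x_{\mathbb Z_2}=\mathbb Ex^o,\qquad x_{\{i\}}=\mathbb E\{x^o\mid\mathcal G^i_{0,t}\}-\mathbb Ex^o .$$
The coupling terms in (12) affect only the constant coordinate. Hence
$$u^{i,o}=-[R^{-1}B^*P^c\,\mathbb Ex^o]^i-R_{ii}^{-1}B^{(i),*}P^i\big(\mathbb E\{x^o\mid\mathcal G^i_{0,t}\}-\mathbb Ex^o\big).$$
Here $B^{(i)}$ is the block column of DM $i$, and $P^c$ and $P^i$ are the classical Riccati solutions for $(B,R)$ and $(B^{(i)},R_{ii})$. This solves the forward-backward system of [1] in closed form.

### B. Noncommuting Information Structures

Our lower bounds all come from one family of examples.

**Test Game with Direction $a\in V^1$.** The state and the decisions are scalar, there is no terminal cost, and
$$dx=dt+x\,\langle a,dW\rangle,\quad x(0)=0,\qquad \ell=(x-u^1)^2+(u^1-u^2)^2+\sum_{i\ge3}(u^i)^2 .$$
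The state is $X^a$, where for $v\in\mathbb R^m$ we put
$$X^v(t)=\int_0^t\exp\big(\langle v,W(t)-W(s)\rangle-\tfrac12|v|^2(t-s)\big)ds .$$

**Lemma 3.** *In the test game, for every admissible $u$,*
$$u^{1,o}=\sum_{k\ge0}2^{-k-1}X^{(\Pi^1\Pi^2)^ka},\qquad J(u)-J(u^o)\ge\tfrac12\,\mathbb E\int_0^T|u^1_t-u_t^{1,o}|^2dt.\tag{14}$$

*Proof.* The state does not depend on $u$. The stationarity conditions of the convex functional $J$ are therefore
$$2u^1_t=x(t)+\mathbb E\{u^2_t\mid\mathcal G^1_{0,t}\},\qquad u^2_t=\mathbb E\{u^1_t\mid\mathcal G^2_{0,t}\},\qquad u^i=0\quad(i\ge3).$$
By (4), $\mathbb E\{X^v(t)\mid\mathcal G^i_{0,t}\}=X^{\Pi^iv}(t)$. So the series in (14), which converges in mean square, solves these conditions. The inequality follows from $J(u)-J(u^o)=\frac12\mathbb E\int_0^T\ell(0,u-u^o)dt$. ∎

The next theorem identifies exactly how far the finite dimensionality found in [1] extends. It is in the spirit of the nonexistence results for finite dimensional nonlinear filters [18].

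**Theorem 3** (Finite dimensionality). *For given $\Pi^1,\dots,\Pi^N$, the following are equivalent.*

1. *The projections commute.*
2. *In every game, each $u^{i,o}$ is the output of a local linear filter.*
3. *In every game with constant coefficients, each $u^{i,o}$ has a finite dimensional realization.*

*Proof.* Theorem 2 gives 1 ⇒ 2, and 2 ⇒ 3 is immediate. For the remaining implication, suppose that $\Pi^1\Pi^2\ne\Pi^2\Pi^1$.

If $\Pi^1\Pi^2\Pi^1$ had only the eigenvalues $0$ and $1$, then $V^1$ would be spanned by vectors $a$ with $\Pi^2a\in\{0,a\}$, and the projections would commute. So there are a unit vector $a\in V^1$ and $\lambda\in(0,1)$ with $\Pi^1\Pi^2a=\lambda a$. Put $w=\langle a,W\rangle$. In the test game with direction $a$,
$$u^{1,o}_t=\int_0^t\Phi\big(t-s,w(t)-w(s)\big)ds,\qquad\Phi(t,y)=\sum_{k\ge0}2^{-k-1}e^{\lambda^ky-\lambda^{2k}t/2}.$$

Assume that this process has a realization of dimension $q$. Let $\tau=T/2$, and choose distinct $t_0,\dots,t_q\in(\tau,T)$ at which $u^{1,o}_t=h(t,z(t))$ a.s. The formula above defines a continuously differentiable map $\mathcal U:C([0,T])\to\mathbb R^{q+1}$ with $\mathcal U(w)=(u^{1,o}_{t_j})_j$.

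*Step 1: the path before $\tau$ moves $\mathcal U$ in $q+1$ directions.* For $\eta\in C_c^\infty(0,\tau)$,
$$\partial_\eta\,\mathcal U_j(0)=-\int_0^\tau\varphi(t_j-s)\eta(s)ds,\qquad\varphi(t)=\sum_{k\ge0}2^{-k-1}\lambda^ke^{-\lambda^{2k}t/2}.$$
At the points $s_l=T-t_l\in(0,\tau)$, for $0\ne y\in\mathbb R^{q+1}$,
$$\sum_{j,l}y_jy_l\,\varphi(t_j-s_l)=\sum_{k\ge0}2^{-k-1}\lambda^k\Big(\sum_jy_je^{-\lambda^{2k}(t_j-\tau)/2}\Big)^2>0,$$
because a nontrivial real exponential sum has finitely many real zeros. Hence the functions $\varphi(t_j-\cdot)$ are linearly independent on $(0,\tau)$.

We can therefore choose $\eta_0,\dots,\eta_q\in C_c^\infty(0,\tau)$, with derivatives orthonormal in $L^2$, such that $\det[\partial_{\eta_l}\mathcal U_j(0)]\ne0$. The event $\Omega'=\{\det[\partial_{\eta_l}\mathcal U_j(w)]\ne0\}$ contains $\{\sup|w|<\epsilon\}$ for some $\epsilon>0$. Thus $\mathbb P(\Omega')>0$.

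Put $\theta_l=\int_0^\tau\dot\eta_l\,dw$ and $\widetilde W=W-a\sum_l\theta_l\eta_l$. Then $\theta$ is a standard Gaussian vector independent of $\widetilde W$, and $\widetilde W=W$ on $[\tau,T]$.

*Step 2: the realization confines $\mathcal U$ to a null set.* Fix $L>0$, and compose $f,g,h$ with the radial projection onto $\{|z|\le L\}$. They become globally Lipschitz. Let $z^L(t;y)$ solve the modified equation with initial value $y$ at time $\tau$. It is a functional of $\widetilde W$.

For all $k\ge2$ we have the standard estimate $\mathbb E|z^L(t;y)-z^L(t;y')|^k\le c_{k,L}|y-y'|^k$. By Kolmogorov's criterion, $z^L(t_j;\cdot)$ has a version that is locally Hölder of every exponent below $1$ (see [19]). Hence the compact set
$$\mathcal N(\widetilde W)=\big\{\big(h^L(t_j,z^L(t_j;y))\big)_j:\ |y|\le L\big\}\subset\mathbb R^{q+1}$$
has Hausdorff dimension at most $q$, and so has Lebesgue measure zero. On $\Omega_L=\{\sup_t|z(t)|<L\}$, pathwise uniqueness gives $z(t_j)=z^L(t_j;z(\tau))$ a.s. Thus $\mathcal U(w)\in\mathcal N(\widetilde W)$ a.s. on $\Omega_L$.

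*Step 3: contradiction.* For fixed $\widetilde W$, the vector $\mathcal U(w)$ is a $C^1$ function of $\theta\in\mathbb R^{q+1}$, and $\Omega'$ is the set of its regular points. By the inverse function theorem, the regular points mapped into a null set form a null set. Fubini's theorem gives $\mathbb P(\Omega'\cap\Omega_L)=0$. Letting $L\to\infty$ contradicts $\mathbb P(\Omega')>0$. ∎

### C. Nearly Optimal Strategies for $N$ Decision Makers

Although exact realization can fail, filters of modest dimension come very close to the optimum.

**Theorem 4** (Polylogarithmic dimension). *Let $\bar m=\max_im_i$. For every game and every $L\ge1$, there are local linear filters of dimension at most $n\binom{m\bar m+L}{L}$ with $J(u)-J(u^o)\le c^{L+1}/L!$. Consequently,*
$$q(\varepsilon)=O\Big(\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)^{m\bar m}\Big).$$

*Proof.* Take $u=\sum_{p\le L}I_p(K_px^o_p)$. The error bound follows from (10). To realize $u^i$, put
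$$Z_p(t)=\int_{\Delta_p(t)}x^o_p(t;s)\otimes\Pi^idW(s_1)\otimes\dots\otimes\Pi^idW(s_p)\ \in\ \mathbb R^n\otimes(\mathbb R^m\otimes V^i)^{\otimes p}.$$
By (9),
$$dZ_p=(A+BK_p)Z_p\,dt+\big[(\mathbf C+\mathbf DK_{p-1})Z_{p-1}\big]\otimes\Pi^idW,\qquad u^i=\sum_{p\le L}\operatorname{tr}(K^i_pZ_p),$$
where $Z_{-1}=0$ and $\operatorname{tr}$ contracts each of the $p$ pairs $\mathbb R^m\otimes V^i$.

By induction in (8), $P_p$ and $K_p$ commute with permutations of the $p$ noise factors. Let $\operatorname{Sym}$ denote the average over permutations of the pairs. It commutes with the drift above and leaves the output unchanged. Also, the symmetrized diffusion term depends on $Z_{p-1}$ only through $\operatorname{Sym}Z_{p-1}$.

Thus $(\operatorname{Sym}Z_p)_{p\le L}$ is a local linear filter with output $u^i$. Its dimension is $n\binom{mm_i+L}{L}$. Stirling's formula gives the last claim. ∎

### D. Two Decision Makers: The Exact Order of the Dimension

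Let $N=2$, as in [1]. By the singular value decomposition, $V^1$ and $V^2$ have orthonormal bases with
$$\langle a^1_k,a^2_l\rangle=\rho_l\delta_{kl},\qquad \rho_l\in[0,1].$$
We take $Y^i_l=\langle a^i_l,W\rangle$. The numbers $\rho_l$ are the *canonical correlations* of the observations.

Let $r$ be the rank of the multiplicative group generated by the nonzero $\rho_l$. The projections commute exactly when $r=0$, so we assume $r\ge1$.

Let $\Gamma$ consist of $0$, $1$ and all finite products of canonical correlations. It is compact, and its only accumulation point is $0$. Define
$$\deg(\varepsilon)=\text{the least degree of a monic real polynomial }\omega\text{ with }\max_\Gamma|\omega|\le\varepsilon .$$
We shall show that this number governs $q(\varepsilon)$. The following condition is used only to evaluate it.

**(D)** There are $r$ canonical correlations $\rho_1,\dots,\rho_r\in(0,1)$ such that $|\sum_lk_l\log\rho_l|\ge e^{-c\max_l|k_l|}$ for all nonzero $k\in\mathbb Z^r$.

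Condition (D) always holds if $r=1$. It holds for algebraic correlations by Liouville's inequality [20], and for Lebesgue almost all correlations by the Borel–Cantelli lemma.

**Lemma 4.** *For integers $k\ge1$ we have $\deg(\varepsilon^k)\le k\deg(\varepsilon)$. For small $\varepsilon$,*
$$c^{-1}\big(\log\tfrac1\varepsilon\big)^{1/2}\le\deg(\varepsilon)\le c\big(\log\tfrac1\varepsilon\big)^{r/(r+1)}.\tag{15}$$
*Under (D), the exponent $1/2$ can be replaced by $r/(r+1)$.*

*Proof.* The first claim follows by taking $\omega^k$.

An element of $\Gamma$ above $2^{-L}$ is a product of at most $cL$ correlations from $(0,1)$. These lie in a group isomorphic to $\mathbb Z^r$, so there are at most $cL^r$ such elements. The polynomial
$$\omega(\gamma)=\gamma^{L^r}\prod_{\gamma'\in\Gamma,\ \gamma'>2^{-L}}(\gamma-\gamma')$$
has degree at most $cL^r$ and modulus at most $2^{-L^{r+1}}$ on $\Gamma$. This gives the upper bound.

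For the lower bounds, suppose that the inequality in (D) holds for some $r'$ correlations. This is always true with $r'=1$. Let $\omega$ be monic of degree $\nu\ge1$, and put $L=\lceil(\nu+1)^{1/r'}\rceil$. The points $\rho_1^{k_1}\cdots\rho_{r'}^{k_{r'}}$ with $1\le k_l\le L$ are at least $e^{-cL}$ apart. The divided difference of $\omega$ at $\nu+1$ of them gives
$$1=\sum_j\frac{\omega(\gamma_j)}{\prod_{l\ne j}(\gamma_j-\gamma_l)}\le(\nu+1)e^{cL\nu}\max_\Gamma|\omega| .$$
Hence $\log(1/\varepsilon)\le c\deg(\varepsilon)^{1+1/r'}$. ∎

**Theorem 5** (Dimension of nearly optimal strategies). *Let $N=2$ and $r\ge1$. The following hold for all sufficiently small $\varepsilon$.*

**(I)** *In every game, $q(\varepsilon)\le2n\deg(\varepsilon)+c$.*

**(II)** *In the test game with direction $a=\sum_{0<\rho_l<1}a^1_l$, we have $q(\varepsilon)\ge c^{-1}\deg(\varepsilon)$.*

Part (I) uses the classical decomposition of a pair of subspaces into planes [21]. Part (II) uses the Hankel rank argument of realization theory [22]. For related links between singular values of Cauchy matrices and extremal approximation problems, see [23].

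*Proof of (I).* Enlarge $W$ by independent Brownian motions that do not enter (1), each observed by one DM, so that $m_1=m_2$ and $0$ is a canonical correlation. This does not change $\Gamma$. Conditioning on the original $W$ maps strategies of the enlarged game to strategies of the original game, and by Jensen's inequality it does not increase $J$. In a local linear filter it just deletes the terms driven by the new noises. It therefore suffices to treat the enlarged game.

*Step 1: reduction to matrices of size $2n$.* For $\gamma\in[0,1)$, put
$$\mathcal V_\gamma=\mathbb R^2,\qquad\alpha^1(\gamma)=(1,0)^*,\qquad\alpha^2(\gamma)=(\gamma,\sqrt{1-\gamma^2})^* .$$
For $\gamma=1$, put $\mathcal V_1=\mathbb R$ and $\alpha^1=\alpha^2=1$. Let $\boldsymbol\Pi(\gamma)=\operatorname{diag}_i\{I_{d_i}\otimes\alpha^i\alpha^{i*}\}$.

For a word $\mathbf k$ of length $p$, let $a^i_{\mathbf k}=a^i_{k_1}\otimes\dots\otimes a^i_{k_p}$ and $\gamma_{\mathbf k}=\rho_{k_1}\cdots\rho_{k_p}$. Comparing inner products shows that there are unique isometries
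$$\begin{aligned}
U_{\mathbf k}&:\mathcal V_{\gamma_{\mathbf k}}\to(\mathbb R^m)^{\otimes p},& U_{\mathbf k}\,\alpha^i(\gamma_{\mathbf k})&=a^i_{\mathbf k},\\
\Theta_l(\gamma)&:\mathcal V_{\rho_l\gamma}\to\mathcal V_\gamma\otimes\mathbb R^m,&\Theta_l(\gamma)\,\alpha^i(\rho_l\gamma)&=\alpha^i(\gamma)\otimes a^i_l .
\end{aligned}$$
Distinct words of length $p$ give orthogonal ranges. Moreover,
$$\boldsymbol\Pi_p=\sum_{|\mathbf k|=p}U_{\mathbf k}\boldsymbol\Pi(\gamma_{\mathbf k})U_{\mathbf k}^*,\qquad U_{\mathbf kl}=(U_{\mathbf k}\otimes I)\Theta_l(\gamma_{\mathbf k}),\qquad(U_{\mathbf k}^*\otimes I)\mathbf C=\mathbf CU_{\mathbf k}^*,\tag{16}$$
and the last identity also holds for $\mathbf D$. We claim that
$$P_p=\Sigma+\sum_{|\mathbf k|=p}U_{\mathbf k}\big(P(\gamma_{\mathbf k})-\Sigma\big)U_{\mathbf k}^*,\tag{17}$$
where the matrices $P(\gamma)$, $\gamma\in\Gamma$, equal $M$ at time $T$ and solve
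$$-\dot P(\gamma)=\mathcal R\Big(\boldsymbol\Pi(\gamma),\;P(\gamma),\;\Sigma+\sum_l\Theta_l(\gamma)\big(P(\rho_l\gamma)-\Sigma\big)\Theta_l(\gamma)^*\Big).\tag{18}$$

To see this, suppose that the iterate $P^{(j)}$ has the form (17), with some $n\times n$ matrix $\Sigma^{(j)}$ in place of $\Sigma$. By (16), equation (8) is block diagonal with respect to the ranges of the $U_{\mathbf k}$ and their common orthogonal complement. The block of $\mathbf k$ depends only on $\gamma_{\mathbf k}$. On the complement $\boldsymbol\Pi_p=0$, and the equation reads
$$-\dot\Sigma^{(j+1)}=A^*\Sigma^{(j+1)}+\Sigma^{(j+1)}A+H+\sum_kC_k^*\Sigma^{(j)}C_k .$$
So the form is preserved. Starting from $\Sigma^{(0)}=0$, we have $\Sigma^{(j)}\to\Sigma$, and the claim follows.

Let $K(\gamma)$ be the gain associated with (18), so that $K_p=\sum_{\mathbf k}U_{\mathbf k}K(\gamma_{\mathbf k})U_{\mathbf k}^*$. Fix $i$ and put
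$$\mathcal A(\gamma)=A+BK(\gamma),\qquad\mathcal C_l(\gamma)=\Theta_l(\gamma)^*\big(\mathbf C+\mathbf DK(\gamma)\big),\qquad\mathcal K(\gamma)=\alpha^i(\gamma)^*K^i(\gamma).$$
Let $z_{\mathbf k}(t)$ be the iterated integral of $U_{\mathbf k}^*x_p^o(t;s)$ against $dY^i_{k_1}(s_1)\cdots dY^i_{k_p}(s_p)$. By (9) and (16), $\dot z_\emptyset=\mathcal A(1)z_\emptyset$ and
$$dz_{\mathbf kl}=\mathcal A(\gamma_{\mathbf kl})z_{\mathbf kl}\,dt+\mathcal C_l(\gamma_{\mathbf k})z_{\mathbf k}\,dY^i_l,\qquad u^{i,o}=\sum_{\mathbf k}\mathcal K(\gamma_{\mathbf k})z_{\mathbf k}.\tag{19}$$
Entries belonging to distinct words are orthogonal in $L^2$, and $\sum_{\mathbf k}\mathbb E|z_{\mathbf k}(t)|^2\le\mathbb E|x^o(t)|^2\le c$.

*Step 2: analyticity near $\gamma=0$.* Let $\mathfrak W$ be the Banach algebra of real power series in $\zeta$ with absolutely summable coefficients. The entries of $\boldsymbol\Pi(\gamma)$ and $\Theta_l(\gamma)$ are power series converging for $|\gamma|<1$. After the substitution $\gamma=\kappa\zeta$, with $0\le\kappa<1$, they lie in $\mathfrak W$ and depend continuously on $\kappa$. The substitution $\zeta\mapsto\rho_l\zeta$ has norm at most one on $\mathfrak W$.

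Thus (18) is an ordinary differential equation for matrices over $\mathfrak W$, with parameter $\kappa$. Its right side is locally Lipschitz where $\Upsilon$ is invertible. For $\kappa=0$ it has the solution $P(\gamma)|_{\gamma=0}$ on $[0,T]$, constant in $\zeta$, along which $\Upsilon^{-1}$ is bounded. By continuous dependence on parameters, for some $\kappa\in(0,1)$ it also has a solution on all of $[0,T]$ with $\Upsilon^{-1}$ bounded.

Evaluating at $\zeta=\gamma/\kappa$ gives a bounded solution of (18) on $\Gamma\cap[0,\kappa]$. This set is closed under multiplication by each $\rho_l$, so Gronwall's inequality identifies that solution with $P(\gamma)$. Consequently, on $\Gamma\cap[0,\kappa]$,
$$\mathcal A(\gamma)=\sum_{j\ge0}\mathcal A_j(t)(\gamma/\kappa)^j,\qquad\sup_t\sum_j\|\mathcal A_j(t)\|<\infty,\tag{20}$$
and likewise for $\mathcal C_l$ and $\mathcal K$.

*Step 3: a filter in Hilbert space.* Let $\Gamma'$ be the finite set $\Gamma\cap(\kappa/2,1]$, and let $\mathfrak H=\mathbb R^{\Gamma'}\oplus\ell^2$. For $\gamma\in\Gamma'$, let $\phi(\gamma)$ be the corresponding unit vector. For $0\le\gamma\le\kappa/2$, let $\phi(\gamma)=((\gamma/\kappa)^j)_{j\ge0}\in\ell^2$. Pad the vectors and matrices belonging to $\gamma=1$ with zeros, so that every $z_{\mathbf k}$ lies in $\mathbb R^{2n}$.

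There are operators on $\mathbb R^{2n}\otimes\mathfrak H$, bounded uniformly in $t$, such that for $\gamma\in\Gamma$,
$$\begin{aligned}
\widehat A\,(\xi\otimes\phi(\gamma))&=\mathcal A(\gamma)\xi\otimes\phi(\gamma),\\
\widehat C_l\,(\xi\otimes\phi(\gamma))&=\mathcal C_l(\gamma)\xi\otimes\phi(\rho_l\gamma),\\
\widehat K\,(\xi\otimes\phi(\gamma))&=\mathcal K(\gamma)\xi .
\end{aligned}$$
On the summand $\mathbb R^{\Gamma'}$ these formulas are the definition. On $\ell^2$, let $\mathsf S$ be the backward shift, $\mathsf D_l=\operatorname{diag}(1,\rho_l,\rho_l^2,\dots)$, and $\mathsf e_j^*$ the $j$th coordinate functional. There we take
$$\widehat A=\sum_j\mathcal A_j\otimes\mathsf S^j,\qquad\widehat C_l=\sum_j\mathcal C_{l,j}\otimes\mathsf D_l\mathsf S^j,\qquad\widehat K=\sum_j\mathcal K_j\otimes\mathsf e_j^*,$$
which are bounded by (20).

The orthogonal series $Z=\sum_{\mathbf k}z_{\mathbf k}\otimes\phi(\gamma_{\mathbf k})$ converges in mean square. Summing (19) gives
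$$dZ=\widehat AZ\,dt+\sum_l\widehat C_lZ\,dY^i_l,\qquad u^{i,o}=\widehat KZ .$$

*Step 4: projection.* Let $\nu=\deg(\varepsilon)$, and let $\omega$ be a polynomial attaining this degree. Move each root of $\omega$ to the nearest point of $[0,\kappa/2]$. This does not increase $|\omega|$ on that interval. Interpolate the $\ell^2$-valued function $\phi$ at the new roots, counted with multiplicity. The interpolant has degree less than $\nu$, so its values lie in a subspace $\mathfrak H_0$ of dimension at most $\nu$.

The power series $\phi$ has norm at most $2$ on the complex disc $|\gamma|\le3\kappa/4$. The interpolation remainder formula and Cauchy's estimate give
$$\operatorname{dist}(\phi(\gamma),\mathfrak H_0)\le\frac{\sup_{[0,\kappa/2]}|\phi^{(\nu)}|}{\nu!}\,\varepsilon\le2(4/\kappa)^\nu\varepsilon,\qquad\gamma\in\Gamma\cap[0,\kappa/2].$$
Let $\mathsf Q$ be the orthogonal projection onto $\mathbb R^{2n}\otimes(\mathbb R^{\Gamma'}\oplus\mathfrak H_0)$. By orthogonality of the $z_{\mathbf k}$,
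$$\sup_t\mathbb E|Z-\mathsf QZ|^2\le c(4/\kappa)^{2\nu}\varepsilon^2 .$$

On the range of $\mathsf Q$, which contains $Z(0)$, define the local linear filter
$$d\widetilde Z=\mathsf Q\widehat A\widetilde Z\,dt+\sum_l\mathsf Q\widehat C_l\widetilde Z\,dY^i_l,\qquad\widetilde Z(0)=Z(0),\qquad u^i=\widehat K\widetilde Z .$$
Its dimension is at most $2n(\nu+|\Gamma'|)$. The Itô isometry gives
$$\mathbb E|\mathsf QZ(t)-\widetilde Z(t)|^2\le c\int_0^t\mathbb E|Z-\widetilde Z|^2dt',$$
with $c$ independent of $\mathsf Q$. Gronwall's inequality then yields $\sup_t\mathbb E|Z-\widetilde Z|^2\le c(4/\kappa)^{2\nu}\varepsilon^2$.

Use this construction for both DMs. By (10), $J(u)-J(u^o)\le c(4/\kappa)^{2\nu}\varepsilon^2$. Since $\nu=o(\log(1/\varepsilon))$ by (15), this is at most $\varepsilon$ for small $\varepsilon$. ∎

*Proof of (II).* Below, multi-indices $\beta$ run over those $l$ with $0<\rho_l<1$.

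*Step 1: well separated points of $\Gamma$.* Let $\eta>0$ be small and $\nu=\deg(\eta)$. Choose $\gamma_1<\dots<\gamma_\nu$ in $\Gamma$ maximizing $\prod_{j<k}|\gamma_j-\gamma_k|$. By maximality and the definition of $\nu$,
$$\prod_{k\ne j}|\gamma_j-\gamma_k|=\max_{\gamma\in\Gamma}\prod_{k\ne j}|\gamma-\gamma_k|>\eta .$$
Let $\mathcal I=\{j:\nu/2+1\le j<\nu\}$ and $\nu'=|\mathcal I|$, so that $\nu/2-2\le\nu'\le\nu/2$. All the factors above are at most $1$. Hence, for $j\in\mathcal I$,
$$\gamma_j^{\nu/2}\ge\prod_{k<j}(\gamma_j-\gamma_k)>\eta,\qquad\prod_{k\in\mathcal I\setminus\{j\}}|\gamma_j^2-\gamma_k^2|\ge\eta\,\gamma_j^{\nu/2}\ge\eta^2.\tag{21}$$
Since $0<\gamma_j<1$, we can write $\gamma_j=\rho^{\beta_j}$ with $\beta_j\ne0$. By (21) and (15),
$$|\beta_j|\le\frac{c\log(1/\eta)}{\nu}\le c\sqrt{\log(1/\eta)}.\tag{22}$$

*Step 2: a Cauchy matrix.* Let $\mathsf G=[(2-\gamma_j^2\gamma_k^2)^{-1}]_{j,k\in\mathcal I}$, and let $\mathsf V=[\gamma_j^{2p}]_{0\le p<\nu',\,j\in\mathcal I}$. Expanding in a geometric series gives $\mathsf G\ge2^{-\nu'}\mathsf V^*\mathsf V$.

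The rows of $\mathsf V^{-1}$ are the coefficient vectors of the Lagrange polynomials for the nodes $\gamma_j^2$. By (21), each row has norm at most $2^{\nu'}\eta^{-2}$. Since $\nu'=o(\log(1/\eta))$, we obtain for small $\eta$
$$\mathsf G\ge\frac{8^{-\nu'}\eta^4}{\nu'}\,I\ge\eta^5I.\tag{23}$$

*Step 3: separating past and future.* Fix $\tau=T/2$ and $t\in[3T/4,T]$. Let $\mathsf h_\beta$ be the orthonormal multivariate Hermite polynomials. For a standard Gaussian vector $\theta$ they satisfy $\mathbb E\,\mathsf h_\beta(\theta+y)=y^\beta/\sqrt{\beta!}$. Put
$$\chi_j=\mathsf h_{\beta_j}\Big(\frac{Y^1(\tau)}{\sqrt\tau}\Big),\qquad\chi'_k=\mathsf h_{\beta_k}\Big(\frac{Y^1(t)-Y^1(\tau)}{\sqrt{t-\tau}}\Big),\qquad\mathsf M(\xi)=\big[\mathbb E\{\xi\chi_j\chi_k'\}\big]_{j,k\in\mathcal I}.$$
The products $\chi_j\chi'_k$ are orthonormal, so $\|\mathsf M(\xi)\|^2\le\mathbb E|\xi|^2$.

We compute $\mathsf M(u_t^{1,o})$ from (14), using $(\Pi^1\Pi^2)^pa=\sum_l\rho_l^{2p}a^1_l$. In the integral defining $X^{(\Pi^1\Pi^2)^pa}(t)$, times $s>\tau$ contribute nothing, because $\mathbb E\chi_j=0$. For $s<\tau$, the Cameron–Martin formula shifts the $l$th arguments of $\chi_j$ and $\chi'_k$ by $\rho_l^{2p}(\tau-s)/\sqrt\tau$ and $\rho_l^{2p}\sqrt{t-\tau}$, respectively. Integrating in $s$ and summing over $p$ gives
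$$\mathsf M(u^{1,o}_t)_{jk}=\frac{\tau^{1+|\beta_j|/2}}{(|\beta_j|+1)\sqrt{\beta_j!}}\;\mathsf G_{jk}\;\frac{(t-\tau)^{|\beta_k|/2}}{\sqrt{\beta_k!}} .$$
The outer factors are at least $e^{-c|\beta_j|^2}$ and $e^{-c|\beta_k|^2}$, hence at least $\eta^c$ by (22). With (23), the smallest singular value of $\mathsf M(u_t^{1,o})$ is at least $\eta^c$, uniformly in $t$.

Now let $u^1$ be the output of a local linear filter of dimension $q<\nu'$. Then $u^1_t=\mathsf K(t)\Psi(t,\tau)z(\tau)$, where the transition matrix $\Psi(t,\tau)$ depends only on increments after $\tau$. Therefore
$$\mathsf M(u^1_t)_{jk}=\mathbb E\{\chi'_k\,\mathsf K(t)\Psi(t,\tau)\}\;\mathbb E\{\chi_j\,z(\tau)\}.$$
This matrix has rank at most $q$, so it is singular. It follows that $\mathbb E|u^1_t-u^{1,o}_t|^2\ge\eta^c$ on $[3T/4,T]$.

By (14), there is an integer $k_0$, independent of $\eta$, such that every such strategy has $J(u)-J(u^o)>\eta^{k_0}$. Taking $\varepsilon=\eta^{k_0}$ and using Lemma 4, we conclude that
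$$q(\varepsilon)\ge\nu'\ge\frac{\deg(\eta)}2-2\ge\frac{\deg(\varepsilon)}{2k_0}-2 .$$
Since $\deg(\varepsilon)\to\infty$, this proves (II). ∎

Theorem 5 and Lemma 4 give the following explicit rate.

**Corollary 1.** *Let $N=2$ and $r\ge1$. Then $q(\varepsilon)=O\big((\log(1/\varepsilon))^{r/(r+1)}\big)$ in every game. Under (D), this order is attained by a scalar game with constant coefficients.*

We close with three observations.

**(O1)** For two scalar observations with any correlation $0<|\rho|<1$, the worst-case dimension is of exact order $\sqrt{\log(1/\varepsilon)}$. For vector observations the exponent depends on the arithmetic of the correlations. It equals $1/2$ for canonical correlations $(\frac12,\frac14)$ and $2/3$ for $(\frac12,\frac13)$.

**(O2)** The proof of (II) applies to any noncommuting pair among $N$ DMs. By Theorems 2 and 4, the worst-case growth of $q(\varepsilon)$ is therefore either bounded or between two positive powers of $\log(1/\varepsilon)$, according to whether the projections commute.

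**(O3)** If the noise in (1) is additive, then (3) gives $x_p^o=0$ for $p\ge2$, and the filter of Theorem 4 with $L=1$ is exactly optimal. Infinite dimensionality thus requires both multiplicative noise and noncommuting observations.

## IV. Conclusions and Future Work

We have solved team games of Normal Form under correlated and delayed observations of the noise. Among instantaneous structures, finite dimensional optimal strategies exist in every game exactly when the observation projections commute. For two DMs, the worst-case dimension needed for accuracy $\varepsilon$ is comparable to the least degree of a monic polynomial of modulus at most $\varepsilon$ on the products of the canonical correlations.

Several questions are not settled here. For $N\ge3$, our upper and lower bounds on $q(\varepsilon)$ do not match. The quantitative lower bound concerns linear filters, and for nonlinear realizations we have excluded only exact optimality. Feedback information structures, raised in [1, Remark 4], permit signaling through the state and are not covered by our results.

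## References

[1] C. D. Charalambous and N. U. Ahmed, "Centralized versus decentralized team games of distributed stochastic differential decision systems with noiseless information structures, Part II: Applications," arXiv:1302.3416, 2013.

[2] C. D. Charalambous and N. U. Ahmed, "Centralized versus decentralized team games of distributed stochastic differential decision systems with noiseless information structures, Part I: General theory," arXiv:1302.3452, 2013.

[3] R. Radner, "Team decision problems," *Ann. Math. Statist.*, vol. 33, 1962.

[4] A. Bagchi and T. Başar, "Team decision theory for linear continuous-time systems," *IEEE Trans. Automat. Control*, vol. 25, 1980.

[5] P. Shah and P. A. Parrilo, "$\mathcal H_2$-optimal decentralized control over posets: A state-space solution for state-feedback," *IEEE Trans. Automat. Control*, vol. 58, 2013.

[6] A. Lamperski and L. Lessard, "Optimal decentralized state-feedback control with sparsity and delays," *Automatica*, vol. 58, 2015.

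[7] M. Rotkowitz and S. Lall, "A characterization of convex problems in decentralized control," *IEEE Trans. Automat. Control*, vol. 51, 2006.

[8] L. Lessard, "Optimal control of a fully decentralized quadratic regulator," in *Proc. Allerton Conference*, 2012.

[9] H. Zhang and J. Xu, "Control for Itô stochastic systems with input delay," *IEEE Trans. Automat. Control*, vol. 62, 2017.

[10] Q. Qi, L. Xie, and H. Zhang, "Optimal local and remote controls of multiple systems with multiplicative noises and unreliable uplink channels," arXiv:2007.15158, 2020.

[11] B.-C. Wang, H. Zhang, M. Fu, and Y. Liang, "Decentralized strategies for finite population linear-quadratic-Gaussian games and teams," arXiv:2206.05754, 2022.

[12] Y. Si and J. Shi, "An overlapping information linear-quadratic Stackelberg stochastic differential game with two leaders and two followers," arXiv:2401.08112, 2024.

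[13] J. Jackson and D. Lacker, "Approximately optimal distributed stochastic controls beyond the mean field setting," arXiv:2301.02901, 2023.

[14] R. M. Townsend, "Forecasting the forecasts of others," *J. Political Economy*, vol. 91, 1983.

[15] S. Babichenko, "Forecasting and manipulating the forecasts of others," arXiv:2603.12140, 2026.

[16] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[17] S. Lototsky, R. Mikulevicius, and B. L. Rozovskii, "Nonlinear filtering revisited: A spectral approach," *SIAM J. Control Optim.*, vol. 35, 1997.

[18] M. Hazewinkel, S. I. Marcus, and H. J. Sussmann, "Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem," *Systems Control Lett.*, vol. 3, 1983.

[19] H. Kunita, *Stochastic Flows and Stochastic Differential Equations*. Cambridge University Press, 1990.

[20] M. Waldschmidt, *Diophantine Approximation on Linear Algebraic Groups*. Springer, 2000.

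[21] P. R. Halmos, "Two subspaces," *Trans. Amer. Math. Soc.*, vol. 144, 1969.

[22] M. Fliess, "Matrices de Hankel," *J. Math. Pures Appl.*, vol. 53, 1974.

[23] B. Beckermann and A. Townsend, "On the singular values of matrices with displacement structure," *SIAM J. Matrix Anal. Appl.*, vol. 38, 2017.
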